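# A Classification Theorem for Learning Formulas with Few Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite basis of relations, quantifier-free conjunctive formulas are always easy to learn, while quantified ones are either easy or cryptographically hard. We ask what happens when the number $k$ of quantifiers is small, and answer the question for every finite basis on every finite domain. Exactly four things can happen, with equivalence queries as well as with random examples. The formulas are polynomially learnable, or learning them in time $g(k)\,\mathrm{poly}(n)$ is equivalent to the same task for $k$-juntas, for conjunctions selected by $k$ variables, or for $k$-term DNF. No complexity assumption is used, and the four cases are provably distinct under the reductions employed. We characterize each case algebraically. On the boolean domain only three of them occur.

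**Keywords:** computational learning theory, quantified formulas, juntas, DNF, absorption

## 1. Introduction

Let $S$ be a finite set of relations on a finite domain. Consider the formulas obtained by quantifying some variables in a conjunction of atoms over $S$. An example assigns values to the $n$ free variables only, so the quantified variables are hidden from the learner.

Dalmau (1999) proved that on the boolean domain these formulas are either polynomially learnable or cryptographically hard to predict. His positive result was extended to larger domains by Dalmau & Jeavons (2003), Bulatov, Chen, & Dalmau (2007), and Idziak et al. (2010), the last of whom covered every basis with an edge polymorphism. Chen & Valeriote (2019), using a theorem of Barto (2018), proved that all other finite bases are hard. See ten Cate (2026) for a recent account of the boolean case.

Dalmau drew attention to the distance between this picture and the quantifier-free one, where every finite basis is learnable. The hardness proofs do not tell us where the change takes place, because they simulate circuits or formulas using polynomially many quantifiers. Any constant number of quantifiers is harmless. In this paper we ask whether a basis can tolerate a growing number of them. Equivalently, can formulas with $k$ quantifiers be learned in time $g(k)\,\mathrm{poly}(n)$?

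*Example 1.* Let $R=\{100,010,001\}$. The conjunction $R(x_1,x_2,y)\wedge R(x_3,x_4,y)$ is equivalent to
$$R(x_1,x_2,y)\wedge[x_1+x_2=x_3+x_4],$$
where $y$ has been detached from $x_3$ and $x_4$. By rewriting of this kind, a few quantified variables can be made to interact with only a few free variables.

Clauses behave differently. For arbitrarily long terms $T_1,\dots,T_k$,
$$T_1\vee\dots\vee T_k\;\equiv\;\exists y_1\dots\exists y_k\;(y_1\vee\dots\vee y_k)\wedge\bigwedge_{i}\bigwedge_{\ell\in T_i}(\neg y_i\vee\ell),$$
and fewer than $k$ further quantifiers bring all clauses down to three literals. Yet $\{R\}$ and the basis of 3-clauses define the same relations, namely all of them (Schaefer, 1978). The earlier classifications cannot distinguish these two bases.

Our main result is that every basis gives one of four learning problems:

- (a) a polynomially solvable one;
- (b) learning a function of $k$ unknown variables, that is, a $k$-junta;
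- (c) learning a function in which $k$ unknown variables select one of $2^k$ unknown terms;
- (d) learning a DNF formula with $k$ terms.

Case (a) is the known one. The division of all remaining bases into (b), (c) and (d) is new. It depends on how the fibres of the relations in $S$ intersect. The boundary of (d) is *absorption*, a notion from the algebraic theory of constraint satisfaction (Barto & Kozik, 2012). The boundary between (b) and (c) is a relative form of near-unanimity that we call *anchoring*. A hard boolean basis falls under (b) if its relations are rectangular, and under (d) otherwise.

Problems (b) and (d) are well studied. For juntas, see Mossel, O'Donnell, & Servedio (2004), and Vardi (2026), who derives hardness for $k=\omega(\log\log n\,\log\log\log n)$ from an exponential lattice assumption. Daniely & Vardi (2021) derive hardness of DNF with $\omega(1)$ terms from local pseudorandom generators.

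Quantified variables have been counted before, in work on the length of definitions (Lagerkvist & Wahlström, 2017; Bulín & Kompatscher, 2023) and on the evaluation of quantified formulas (Eriksson et al., 2024). We know of no earlier classification of learnability by this parameter.

## 2. Definitions and notation

### 2.1. Learning models

We write $[n]=\{1,\dots,n\}$, denote the projection of a tuple $x$ onto $I$ by $x|I$, and identify sets with their characteristic functions. A *parameterized class* $\mathcal C$ over a finite alphabet $\Sigma$ consists of a family $\mathcal C_{k,n}$ of subsets of $\Sigma^n$ for each $k,n\ge1$.

We use exact learning with equivalence queries (Angluin, 1988) and distribution-free PAC learning (Valiant, 1984). In both models the learner knows $k$ and $n$, and its hypotheses are arbitrary circuits. All statements about learnability hold in either model, except in Section 3.6, where membership queries are added.

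A class is *fixed-parameter learnable*, or *fp-learnable*, if it can be learned in time $g(k)\,\mathrm{poly}(n)$ for a computable $g$. In the PAC model the polynomial also depends on $1/\epsilon$ and $1/\delta$. See Brand, Ganian, & Simonov (2023) for a general theory.

For our classes, fp-learnability is the same as polynomial learnability with $k\le q(n)$ for some computable, nondecreasing, unbounded $q$. In one direction, add dummy variables until $q(n)\ge k$. In the other, let $q$ grow so slowly that $g(q(n))\le n$ for large $n$.

Our reductions are a parameterized form of those of Pitt & Warmuth (1990).

*Definition 2.* We write $\mathcal C\le\mathcal C'$ if for all $k,n$ there are numbers $k',n'$ and a map $\alpha:\Sigma^n\to(\Sigma')^{n'}$ such that:

1. $k'$ is a computable function of $k$ alone.
2. $\alpha(x)$ is computable from $k,n,x$ in time $g(k)n^c$, with $g$ computable and $c$ constant.
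3. Every $f\in\mathcal C_{k,n}$ equals $f'\circ\alpha$ for some $f'\in\mathcal C'_{k',n'}$.

We write $\mathcal C\equiv\mathcal C'$ if there are reductions both ways.

Reductions compose. They also transfer fp-learnability from $\mathcal C'$ to $\mathcal C$: apply $\alpha$ to examples and counterexamples, and replace each hypothesis $h$ by $h\circ\alpha$.

A *term* is a conjunction of any number of boolean literals, possibly empty or contradictory. We need four boolean classes:

- $\mathrm{Junta}$: functions that depend on at most $k$ variables.
- $\mathrm{JT}$: conjunctions of a $k$-junta and a term.
- $\mathrm{ST}$, the *switched terms*: functions $f(x)=T_{x|J}(x)$, where $|J|\le k$ and $T_\sigma$ is a term for each $\sigma\in\{0,1\}^J$.
- $\mathrm{DNF}$: disjunctions of at most $k$ terms.

The identity map gives $\mathrm{Junta}\le\mathrm{JT}\le\mathrm{ST}\le\mathrm{DNF}$. The first two classes pose the same learning problem.

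**Lemma 3.** *$\mathrm{JT}$ is fp-learnable if and only if $\mathrm{Junta}$ is.*

**Proof:** Suppose we have a junta learner, and let the target be $f=f_0\wedge T$ with $f_0$ a junta. Let $H$ be the conjunction of all literals true in every positive example seen so far. Then $H$ implies $T$, so $f=f_0$ wherever $H$ holds.

With equivalence queries, replace each hypothesis $h$ of the junta learner, including its final one, by the query $H\wedge h$. A counterexample falsifying $H$ is positive. In that case update $H$ and ask again; this happens at most $2n$ times. Any other counterexample distinguishes $h$ from $f_0$ and is passed to the junta learner.

In the PAC model, first draw enough examples that, with probability at least $1-\delta/2$, each literal of $H$ is false on positive examples of total weight at most $\epsilon/4n$. Then $\Pr[f=1,H=0]\le\epsilon/2$. If no positive example appeared, output $0$. Otherwise freeze $H$, and replace every later example falsifying $H$ by a fixed positive example from the first sample. The resulting examples are independent, identically distributed and labelled by $f_0$. Learn $h$ from them with parameters $\epsilon/2,\delta/2$, and output $H\wedge h$. □

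### 2.2. Logical preliminaries

Fix a finite domain $A$ with at least two elements. A *basis* $S$ is a finite set of relations on $A$, and $\rho$ denotes their largest rank. We assume that $S$ contains equality; Remark 21 removes this assumption.

An *atom* applies a relation of $S$ to variables and constants. A *formula* is a prefix of quantifiers followed by a conjunction of atoms, called its *matrix*. The class $\exists\forall(S)$ consists, for each $k,n$, of the relations defined by formulas with free variables among $x_1,\dots,x_n$ and at most $k$ quantifiers. The subclass $\exists(S)$ uses existential quantifiers only.

A *polymorphism* is an operation on $A$ that, applied coordinatewise, preserves each relation of $S$. Since formulas may contain constants, **we require all polymorphisms to be idempotent**: $f(x,\dots,x)=x$. A relation is *invariant* if every polymorphism preserves it. The invariant relations are exactly those defined by existential formulas (Geiger, 1968; Bodnarchuk et al., 1969).

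Let $d\ge2$. A *$d$-edge operation* is an operation $e$ of arity $d+1$ such that
$$e(y,y,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$
and $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in the fourth position or later. A *$d$-cube operation* has one argument for each nonempty $X\subseteq[d]$. For every $i\in[d]$, it returns $x$ when the arguments with $i\in X$ equal $y$ and the others equal $x$.

**Theorem 4** (Berman et al., 2010; Idziak et al., 2010). *A basis $S$ has a $d$-edge polymorphism if and only if it has a $d$-cube polymorphism. In that case there are at most $2^{\mathrm{poly}(n)}$ invariant relations of rank $n$, and $\exists\forall(S)$ is learnable in time polynomial in $n$ and $k$.*

A *split* of a relation $R$ divides its coordinates into two groups, either of which may be empty. We then write $R(\mathbf x,\mathbf y)$. The *fibre* over a value $r$ of $\mathbf x$ is $R(r,\cdot)=\{u:(r,u)\in R\}$. Fibres of invariant relations are invariant. A relation is *rectangular* if, in every split, any two fibres are equal or disjoint.

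*Definition 5.* A *fibre pair* of $S$ is a pair $(B,U)$ with
$$U=R(r,\cdot),\qquad B=R(r,\cdot)\cap R(v,\cdot)\ne\emptyset,$$
for some $R\in S$, some split of $R$, and some tuples $r,v$.

The pair is *absorbing* if there is a polymorphism $t$ of arity $m\ge2$ such that $t(u_1,\dots,u_m)\in B$ whenever all the $u_i$ lie in $U$ and at most one lies outside $B$.

The pair is *anchored* if there is a polymorphism $s(z_0,z_1,\dots,z_d)$, $d\ge1$, such that:

- (A1) $s(x,\dots,x,y,x,\dots,x)=x$ for all $x,y\in A$, whenever the single $y$ occupies one of the positions $z_1,\dots,z_d$.
- (A2) $s(u,b_1,\dots,b_d)\in B$ for all $u\in U$ and $b_1,\dots,b_d\in B$.

A pair with $B=U$ has both properties, by a projection. All fibre pairs of $S$ are of this kind exactly when all its relations are rectangular.

If $t$ and $t'$ witness absorption for two pairs, then $t(t'(\cdots),\dots,t'(\cdots))$, with disjoint lists of variables, witnesses it for both. There are finitely many fibre pairs, so one polymorphism serves all the absorbing ones.

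## 3. The classification theorem

**Theorem 6 (Classification by Number of Quantifiers).** *Every finite basis $S$ on a finite domain falls under exactly one of the following cases.*

- (a) *$S$ has an edge polymorphism. Then $\exists\forall(S)$ is polynomially learnable.*
- (b) *$S$ has no edge polymorphism, and all its fibre pairs are anchored. Then $\exists(S)\equiv\exists\forall(S)\equiv\mathrm{JT}$. In particular, these classes are fp-learnable if and only if juntas are.*
- (c) *All fibre pairs are absorbing, but some pair is not anchored. Then $\exists(S)\equiv\exists\forall(S)\equiv\mathrm{ST}$.*
- (d) *Some fibre pair is not absorbing. Then $\exists(S)\equiv\exists\forall(S)\equiv\mathrm{DNF}$.*

The cases cannot be merged.

**Theorem 7.** *If $S$ has an edge polymorphism, then $\mathrm{Junta}\not\le\exists\forall(S)$. Moreover, $\mathrm{ST}\not\le\mathrm{JT}$ and $\mathrm{DNF}\not\le\mathrm{ST}$.*

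Following Dalmau, call a boolean basis *basic* if all its relations are definable in the same one of four ways: by 2-CNF formulas; by linear equations modulo 2; by positive clauses, unit clauses and implications $x\to y$; or by negative clauses, unit clauses and implications.

**Corollary 8.** *Let $A=\{0,1\}$. If $S$ is basic, then $\exists\forall(S)$ is polynomially learnable. If $S$ is non-basic and all its relations are rectangular, then $\exists\forall(S)\equiv\mathrm{JT}$. In every other case $\exists\forall(S)\equiv\mathrm{DNF}$.*

Thus, in our two models, the known dichotomy survives every computable, nondecreasing, unbounded limit $q(n)$ on the number of quantifiers *if and only if* juntas are not fp-learnable.

In case (d) an existing hardness result applies. Daniely & Vardi (2021) assume that, for every constant $s>1$, Goldreich's generator with a suitable fixed predicate and $n^s$ random hyperedges cannot be distinguished from uniform in polynomial time with advantage above $1/3$. They conclude that DNF with $q(n)$ terms is not polynomially PAC learnable for any $q(n)=\omega(1)$. Under their assumption, therefore, no basis in case (d) tolerates an unbounded number of existential quantifiers.

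The proof of Theorem 6 has two halves.

1. For the upper bounds, we choose a few atoms to represent all the others.
   - (i) Under absorption, a false formula is already falsified by these representatives and a constant number of further atoms.
   - (ii) Under anchoring, the further atoms can be replaced by conditions on a constant number of free variables.
2. For the lower bounds, we show that the failure of each algebraic condition supplies a gadget.
   - (i) The three gadgets express a disjunction of $k$ literals, of $k$ literals and one term, and of $k$ terms.
   - (ii) Their number of quantifiers does not depend on the lengths of the terms.

Section 3.1 contains the logical work, and Sections 3.2 and 3.3 turn it into reductions. Sections 3.4 and 3.5 prove Theorem 7 and Corollary 8. Section 3.6 concerns membership queries.

### 3.1. Results in logic

#### 3.1.1. Eliminating quantifiers

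Universal quantifiers can be expanded in the usual way.

**Lemma 9.** *A formula with $k$ quantifiers is equivalent to an existential formula with at most $k|A|^k$ quantifiers. Hence $\exists(S)\equiv\exists\forall(S)$.*

**Proof:** Starting with the innermost universal quantifier, replace $\forall y\,G$ by $\bigwedge_{c\in A}G[y/c]$. Rename bound variables apart and move the existential quantifiers to the front. Each of them has been copied at most $|A|^k$ times. □

Now let $F$ be an existential formula with $k$ quantifiers. The *shape* of an atom is obtained by replacing its free variables and constants with blanks. Two atoms of the same shape have the forms $R(\mathbf x,\mathbf y)$ and $R(\mathbf x',\mathbf y)$, with the same split and the same tuple $\mathbf y$ of quantified variables.

Choose one atom of each shape that occurs, and call it the *leader* of that shape. The other atoms are *followers*. Let $J$ be the set of free variables that occur in leaders. Then
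$$|J|\le\rho\,|S|\,(k+1)^\rho .$$
For a set $E$ of followers, let $F_E$ be $F$ with all followers outside $E$ deleted. Every model of $F$ satisfies $F_E$.

The next two proofs adapt the interpolation argument of Baker & Pixley (1975).

**Lemma 10.** *Suppose a polymorphism $t$ of arity $m\ge2$ witnesses absorption for all fibre pairs. Then $F$ is equivalent to $\bigwedge_{|E|<m}F_E$.*

**Proof:** Let $a$ falsify $F$, and let $E$ be minimal such that $a$ falsifies $F_E$. Suppose $E$ has $m$ distinct members $e_1,\dots,e_m$. For each $i$, choose $y^i\in A^k$ such that $(a,y^i)$ satisfies the matrix of $F_{E\setminus\{e_i\}}$. Put $y^*=t(y^1,\dots,y^m)$.

The assignment $(a,y^*)$ satisfies the leaders and all members of $E$ other than the $e_i$, because every $(a,y^i)$ does.

Consider $e_i=R(\mathbf x,\mathbf y)$, with leader $R(\mathbf x',\mathbf y)$. Let $v$ and $r$ be the values of $\mathbf x$ and $\mathbf x'$ under $a$, and put $U=R(r,\cdot)$ and $B=U\cap R(v,\cdot)$. The value of $\mathbf y$ under $y^j$ lies in $U$ for every $j$, and in $B$ for $j\ne i$. Hence $(B,U)$ is a fibre pair, and the value of $\mathbf y$ under $y^*$ lies in $B$. So $(a,y^*)$ satisfies $e_i$ too.

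Thus $a$ satisfies $F_E$, a contradiction. Therefore $|E|<m$. □

Call a relation *$w$-local* if it is a conjunction of arbitrary conditions on at most $w$ variables each.

**Lemma 11.** *Suppose all fibre pairs are absorbing and anchored. There is a constant $w$, depending only on $S$, such that $F$ is equivalent to the conjunction of $F_\emptyset$ and a $w$-local relation.*

**Proof:** Take $m$ as in Lemma 10. Choose an anchoring polymorphism for each pair, let $m'$ bound their arities, and put $w=\rho m+m'$.

Let $a$ satisfy $F_\emptyset$ but not $F$. We find a set of at most $w$ variables on which no model of $F$ agrees with $a$. The conjunction of the projections of $F$ onto all sets of at most $w$ variables is then the required relation.

Choose a minimal $E$ such that $a$ falsifies $F_E$. By the preceding proof, $1\le|E|<m$. Pick $e=R(\mathbf x,\mathbf y)\in E$, and define $r,v,U,B$ from $e$ and its leader as before. Let $I_0$ consist of the free variables occurring in $E$ or in the leader of $e$. Then $|I_0|\le\rho m$. If $B=\emptyset$, no model of $F$ agrees with $a$ on $I_0$, and we are done.

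Otherwise let $s(z_0,\dots,z_d)$ be the polymorphism chosen for $(B,U)$. Choose a minimal set $I_1$ of further free variables such that no model of $F_E$ agrees with $a$ on $I_0\cup I_1$. It suffices to show that $|I_1|<d$.

Suppose $I_1$ has distinct members $i_1,\dots,i_d$. By minimality of $I_1$, for each $j\in[d]$ some assignment $(a^j,y^j)$ satisfies the matrix of $F_E$ and agrees with $a$ on $(I_0\cup I_1)\setminus\{i_j\}$. By minimality of $E$, some $(a,y^0)$ satisfies the matrix of $F_{E\setminus\{e\}}$. Put
$$(a^*,y^*)=s\big((a,y^0),(a^1,y^1),\dots,(a^d,y^d)\big).$$
This assignment satisfies the matrix of $F_{E\setminus\{e\}}$. By (A1), $a^*$ agrees with $a$ on $I_0\cup I_1$. The value of $\mathbf y$ lies in $U$ under $y^0$ and in $B$ under $y^1,\dots,y^d$. By (A2) it lies in $B$ under $y^*$, so $e$ is satisfied as well. Thus $a^*$ is a model of $F_E$, contrary to the choice of $I_1$. □

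#### 3.1.2. Semantic characterizations

We next describe the relations that become available when an algebraic condition fails.

*Definition 12.* A *$d$-cube* in $A^p$ is a family of tuples $(a^X)_{X\subseteq[d]}$ in which every coordinate has a *direction* $i\in[d]$: the value of $a^X$ at that coordinate depends only on whether $i\in X$.

A *punctured $d$-cube* consists of a $d$-cube and an invariant relation $W\subseteq A^p$ such that $a^X\in W$ if and only if $X\ne\emptyset$.

A *$d$-switch* for a fibre pair $(B,U)$ consists of a $d$-cube and an invariant relation $W\subseteq A^p\times U$ such that:

- $W(a^\emptyset,\cdot)$ is nonempty and disjoint from $B$.
- $W(a^X,\cdot)$ meets $B$ for every $X\ne\emptyset$.

The *generic $d$-cube* has one coordinate for each $(i,x,y)\in[d]\times A^2$. At that coordinate $a^X$ equals $y$ if $i\in X$, and $x$ otherwise.

The first characterization is a standard reformulation of Theorem 4.

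**Lemma 13.** *$S$ has no edge polymorphism if and only if it has a punctured $d$-cube for every $d$.*

**Proof:** A $d$-cube operation maps the tuples $a^X$, $X\neq\emptyset$, of any $d$-cube to $a^\emptyset$. So a $d$-cube polymorphism excludes punctured $d$-cubes.

Conversely, take the generic $d$-cube with $d\ge2$, and let $W$ be the closure of $\{a^X:X\ne\emptyset\}$ under polymorphisms. If $a^\emptyset\in W$, a polymorphism producing it from these tuples is a $d$-cube operation. Otherwise we have a punctured $d$-cube, and by restriction one of each smaller dimension. Now apply Theorem 4. □

The second is Proposition 16 of Barto & Kazda (2016), applied to the algebra that the polymorphisms induce on $U$.

**Lemma 14** (Barto & Kazda, 2016). *If $(B,U)$ is not absorbing, then for every $d$ there is an invariant relation $G\subseteq U^d$ with the following properties. It is disjoint from $B^d$, and for each $i\in[d]$ it contains a tuple whose components other than the $i$th all lie in $B$.*

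**Lemma 15.** *A fibre pair that is not absorbing has a $d$-switch for every $d$.*

**Proof:** Let the pair come from $R,r,v$, and take $G\subseteq U^{d+1}$ from Lemma 14. Define
$$W(\mathbf x_1,\dots,\mathbf x_d,\mathbf y_0)\iff\exists\mathbf y_1\dots\exists\mathbf y_d\;\;G(\mathbf y_0,\dots,\mathbf y_d)\wedge\bigwedge_{i=1}^dR(\mathbf x_i,\mathbf y_i).$$
Let the $i$th block of $a^X$ be $r$ if $i\in X$, and $v$ otherwise.

At $a^\emptyset$, the atoms $R$ require exactly that $\mathbf y_1,\dots,\mathbf y_d\in B$. This is possible, and it forces $\mathbf y_0\notin B$. If $i\in X$, use a tuple of $G$ whose only component outside $B$ is $\mathbf y_i$. It satisfies all the atoms at $a^X$ and has $\mathbf y_0\in B$. □

#### 3.1.3. Main result in logic

Switches are the only obstruction to anchoring.

**Theorem 16.** *A fibre pair is anchored if and only if, for some $d$, it has no $d$-switch.*

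The difficulty is that a switch involves all $2^d$ vertices of a cube, while anchoring concerns one vertex and its $d$ neighbours. The next lemma bridges this gap. It is a relative counterpart of the theorem that a cube term and Jónsson terms yield a near-unanimity term (Berman et al., 2010; Marković & McKenzie, 2008). Barto & Kazda (2016) give a different extension of that theorem to absorption.

**Lemma 17.** *Suppose the fibre pair $(B,U)$ has no $d$-switch. Let $W\subseteq A^p\times U$ be invariant, and put*
$$D=\{a:W(a,\cdot)\ne\emptyset\},\qquad C=\{a:W(a,\cdot)\cap B\ne\emptyset\}.$$
*If a $d$-cube has $a^\emptyset\in D$ and $a^{\{i\}}\in C$ for every $i\in[d]$, then $a^\emptyset\in C$.*

**Proof:** By Lemma 15 the pair is absorbing, say by $t$ of arity $m$. The relations $C\subseteq D$ are invariant. Applying $t$ to witnesses in $W$ shows:

> (1) If all arguments of $t$ lie in $D$ and at most one lies outside $C$, then its value lies in $C$.

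For $0\le j\le d$, call a set $X\subseteq[d]$ *$j$-small* if it is a singleton or a nonempty subset of $[j]$. Consider the statement:

> $P(j)$: If a $d$-cube has $a^\emptyset\in D$ and $a^X\in C$ for every $j$-small $X$, then $a^\emptyset\in C$.

$P(d)$ holds because there is no $d$-switch, and $P(0)$ is the lemma. We show that $P(j)$ implies $P(j-1)$.

Let $(a^X)$ satisfy the hypothesis of $P(j-1)$, and write $e=a^{\{j\}}\in C$. For $0\le h\le m$ put
$$c_h=t(\underbrace{e,\dots,e}_{m-h},\underbrace{a^\emptyset,\dots,a^\emptyset}_{h}).$$
Then $c_0=e\in C$ and $c_m=a^\emptyset$. Assume $h<m$ and $c_h\in C$, and define
$$b^X=t(\underbrace{e,\dots,e}_{m-h-1},\;a^{X\cap\{j\}},\;\underbrace{a^{X\setminus\{j\}},\dots,a^{X\setminus\{j\}}}_{h}).$$
At a coordinate of direction $i$, every argument depends only on whether $i\in X$. So $(b^X)$ is a $d$-cube. It has $b^\emptyset=c_{h+1}\in D$ and $b^{\{j\}}=c_h\in C$.

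If $X$ is $j$-small and different from $\{j\}$, then $X\setminus\{j\}$ is $(j-1)$-small. So all arguments of $b^X$ lie in $C$, except possibly $a^{X\cap\{j\}}$, which lies in $D$. By (1), $b^X\in C$.

Now $P(j)$ gives $c_{h+1}\in C$. By induction on $h$, $a^\emptyset=c_m\in C$. □

**Proof of Theorem 16:** Suppose $s(z_0,\dots,z_d)$ anchors $(B,U)$ and there is a $d$-switch. Choose $(a^\emptyset,u)\in W$, and $(a^{\{i\}},b_i)\in W$ with $b_i\in B$ for each $i\in[d]$. By (A1) and (A2), applying $s$ to these tuples gives $(a^\emptyset,b)\in W$ with $b\in B$, a contradiction.

Conversely, suppose there is no $d$-switch, and let $(a^X)$ be the generic $d$-cube. For an operation $s$ of arity $d+1$, write
$$\hat s=s(a^\emptyset,a^{\{1\}},\dots,a^{\{d\}}).$$
Condition (A1) says exactly that $\hat s=a^\emptyset$.

List the members of $U\times B^d$ as $\tau_1,\dots,\tau_N$. Let $\Pi_l$ be the set of polymorphisms $s$ of arity $d+1$ with $s(\tau_1),\dots,s(\tau_l)\in B$, and let $C_l=\{\hat s:s\in\Pi_l\}$. The projection onto $z_0$ shows that $a^\emptyset\in C_0$. The other projections show that $a^{\{i\}}\in C_l$ for all $i$ and $l$.

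Since $B$ is invariant, applying a polymorphism to members of $\Pi_{l-1}$ gives another member of $\Pi_{l-1}$. Hence
$$W_l=\{(\hat s,s(\tau_l)):s\in\Pi_{l-1}\}\subseteq A^p\times U$$
is invariant. The sets $D$ and $C$ that Lemma 17 associates with $W_l$ are $C_{l-1}$ and $C_l$. Thus $a^\emptyset\in C_{l-1}$ implies $a^\emptyset\in C_l$. We conclude that $a^\emptyset\in C_N$, so some polymorphism satisfies both (A1) and (A2). □

**Corollary 18.** *Every anchored fibre pair is absorbing. If $S$ has an edge polymorphism, then every fibre pair is anchored.*

**Proof:** The first statement follows from Lemma 15 and Theorem 16. For the second, a pair that is not anchored has a $d$-switch for every $d$. Replacing its relation $W$ by $\{a:W(a,\cdot)\cap B\ne\emptyset\}$ gives a punctured $d$-cube. Now apply Lemma 13. □

Consequently, exactly one of the four conditions in Theorem 6 holds for each $S$.

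### 3.2. Formulas with few quantifiers reduce to the three standard classes

**Lemma 19.** *For every basis, $\exists(S)\le\mathrm{DNF}$. If all fibre pairs are absorbing, then $\exists(S)\le\mathrm{ST}$. If all are anchored, then $\exists(S)\le\mathrm{JT}$.*

**Proof:** For a constant $w\ge1$, let $\alpha(x)$ list the bits $[x|I=\sigma]$ for all $I\subseteq[n]$ with $|I|\le w$ and all $\sigma\in A^I$. This map is computable in polynomial time. Every $w$-local relation is a term in these bits, with one negative literal for each forbidden pattern.

An existential formula with $k$ quantifiers is a disjunction of $|A|^k$ relations, each $\rho$-local. This proves the first statement.

For the second, the values of the variables in $J$ are determined by the $|A||J|$ bits $[x_j=c]$ with $j\in J$ and $c\in A$. The number of these bits is bounded in terms of $k$. By Lemma 10, once they are fixed the formula is $\rho m$-local. So it is a switched term in the new bits.

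For the third, Corollary 18 allows us to apply Lemma 11. The formula $F_\emptyset$ is a junta on the same $|A||J|$ bits, and the local relation is a term. □

### 3.3. The three standard classes reduce to formulas with few quantifiers

**Lemma 20.**

- (i) *If $S$ has no edge polymorphism, then $\mathrm{JT}\le\exists(S)$.*
- (ii) *If some fibre pair is not anchored, then $\mathrm{ST}\le\exists(S)$.*
- (iii) *If some fibre pair is not absorbing, then $\mathrm{DNF}\le\exists(S)$.*

**Proof:** We may assume $k\ge3$. We use two encodings of a boolean example, neither of which depends on the target.

*Encoding terms.* Let a fibre pair $(B,U)$ come from $R,r,v$. For each of the $2n$ literals $\ell$, introduce a tuple $\mathbf x_\ell$ of free variables. The map $\alpha$ sets it to $r$ if $\ell$ is true, and to $v$ otherwise. For a term $T$ put
$$\theta_T(\mathbf y)=\bigwedge_{\ell\in T}R(\mathbf x_\ell,\mathbf y).$$
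For $\mathbf y\in U$, this quantifier-free formula holds if and only if $T$ is true or $\mathbf y\in B$.

*Encoding clauses.* Let $(a^X)$ be a $k$-cube in $A^p$, and let $i(j)$ be the direction of coordinate $j$. For each literal $\ell$ and each $j\in[p]$, introduce a free variable $z_{\ell,j}$. The map $\alpha$ sets it to the $j$th entry of $a^{\{i(j)\}}$ if $\ell$ is true, and to the $j$th entry of $a^\emptyset$ otherwise. For a clause $L=\ell_1\vee\dots\vee\ell_k$, with repetitions allowed, put
$$\mathbf z_L=(z_{\ell_{i(j)},\,j})_{j\in[p]}.$$
This tuple takes the value $a^X$, where $X=\{i:\ell_i\text{ is true}\}$.

(i) Take a punctured $k$-cube from Lemma 13. Then $W(\mathbf z_L)$ holds exactly when $L$ is true, and a $k$-junta is a conjunction of at most $2^k$ such clauses.

To express the term, choose $R\in S$ that is neither empty, nor full, nor equality. Such a relation exists, since otherwise every idempotent operation would be a polymorphism. For each literal $\ell$, introduce a tuple of free variables, which $\alpha$ places inside $R$ exactly when $\ell$ is true. Every term is now a conjunction of atoms.

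(ii) Take a $k$-switch from Theorem 16. The formula
$$\exists\mathbf y\;\;W(\mathbf z_L,\mathbf y)\wedge\theta_T(\mathbf y)$$
holds exactly when $L\vee T$ is true. Indeed, if $L$ is true, then $W$ offers a value of $\mathbf y$ in $B$. If $L$ is false, then $W$ offers at least one value, and all its values lie in $U\setminus B$.

A switched term, whose selecting set $J$ we may take to be nonempty, is a conjunction of at most $2^k$ such expressions:
$$\bigwedge_{\sigma\in\{0,1\}^J}\big([x|J\ne\sigma]\vee T_\sigma\big).$$

(iii) Take $G\subseteq U^k$ from Lemma 14. The formula
$$\exists\mathbf y_1\dots\exists\mathbf y_k\;\;G(\mathbf y_1,\dots,\mathbf y_k)\wedge\bigwedge_{i=1}^k\theta_{T_i}(\mathbf y_i)$$
holds exactly when $T_1\vee\dots\vee T_k$ is true. If every term is false, it asks for a member of $G\cap B^k=\emptyset$. If $T_i$ is true, use a tuple of $G$ whose other components lie in $B$. Shorter disjunctions are padded with contradictory terms.

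Finally, replace each occurrence of $W$ or $G$ by an existential definition over $S$. There are at most $2^k$ occurrences, and the definition depends only on $S$ and $k$. Suitable definitions and cubes exist, and their required properties are decidable, so exhaustive search finds them from $k$. Hence the number of quantifiers is bounded by a computable function of $k$, and $\alpha$ is computable in time $g(k)\,\mathrm{poly}(n)$. □

Theorem 6 follows from Theorem 4, Corollary 18, and Lemmas 9, 19 and 20.

*Remark 21.* The theorem also holds for formulas without equality, as in Dalmau (1999), and for formulas without constants. Only the lower bounds need checking.

In Lemma 20, equality occurs only within the definitions of $W$ and $G$. An equality involving a quantified variable can be removed by substitution. Any remaining equality is either a true equality between constants, or involves at most two coordinates of a cube and holds at every $a^X$ with $X\ne\emptyset$. Since $k\ge3$, it then holds at $a^\emptyset$ too. In both cases it can be deleted. Constants can then be replaced by free variables that $\alpha$ holds fixed.

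### 3.4. The four cases are distinct

**Proof of Theorem 7:** Identify $(i_1,\dots,i_d)\in[n]^d$ with the assignment to the variables $x_{j,i}$, $j\in[d]$, $i\in[n]$, that makes exactly the variables $x_{j,i_j}$ true. We consider only these examples, with $d=k$ or $d=k+1$.

In each part, suppose there is a reduction with exponent $c$. Fix $k$ and let $n$ grow, so that $k'$ is constant and $n'=O(n^c)$. The *zero set* of a function $f'$ of the new variables is the set of points of $[n]^d$ where $f'\circ\alpha=0$.

*Juntas do not reduce to case (a).* For each point of $[n]^k$, some $k$-junta vanishes at that point and at no other. The corresponding relations of rank $n'$ are invariant, and their intersections give $2^{n^k}$ distinct invariant relations. By Theorem 4 there are only $2^{O(n^{ce})}$, for a constant $e$ depending on $S$. Taking $k>ce$ gives a contradiction.

*$\mathrm{ST}$ does not reduce to $\mathrm{JT}$.* Take $k>c$. For $\mathbf i\in[n]^k$ and $P\subseteq[n]$, the switched term
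$$\bigvee_{j\le k}\neg x_{j,i_j}\;\vee\;\bigwedge_{i\in P}\neg x_{k+1,i}$$
vanishes exactly on $\{\mathbf i\}\times P$. There are $n^k$ disjoint lines $\{\mathbf i\}\times[n]$ and only $2n'<n^k$ new literals. So some line contains no nonempty zero set of a literal.

Fix that line. In a representation of any of its $2^n$ functions as a junta and a term, every literal of the term has an empty zero set. Hence the junta alone represents the function on our examples. But there are only polynomially many $k'$-juntas, a contradiction.

*$\mathrm{DNF}$ does not reduce to $\mathrm{ST}$.* Take $k>c$, and choose $P_1,\dots,P_k\subseteq[n]$ independently and uniformly. The formula
$$\bigvee_{j\le k}\;\bigwedge_{i\in P_j}\neg x_{j,i}$$
vanishes exactly on the box $P_1\times\dots\times P_k$. With probability tending to 1, this box has at least $(n/4)^k$ points.

A switched term on the new variables is a conjunction of at most $2^{k'+1}n'$ clauses, each with at most $k'+1$ literals. So with probability tending to 1, the box contains the zero set $Z$ of such a clause with $|Z|\ge\gamma n^{k-c}$, where $\gamma>0$ is constant.

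A fixed set $Z$ of this size has a coordinate projection of size at least $|Z|^{1/k}$. It therefore lies in the box with probability $2^{-\Omega(n^{1-c/k})}$. There are only polynomially many clauses with at most $k'+1$ literals, so the union bound gives a contradiction. □

### 3.5. Only three cases occur on the boolean domain

**Proof of Corollary 8:** Basic bases are polynomially learnable by Dalmau (1999, Theorem 6). Let $S$ be non-basic. By Dalmau (1999, Theorem 16), it existentially defines $H=[\neg x\vee\neg y\vee z]$ or its dual. By symmetry, assume the former.

The formula $H(x,y,z)\wedge H(z,z,x)\wedge H(z,z,y)$ defines $z=x\wedge y$. Hence every polymorphism satisfies $f(a\wedge b)=f(a)\wedge f(b)$. Being idempotent, it is the conjunction of a nonempty set of its arguments. No such operation is an edge operation, as one sees by taking $x=1$ and $y=0$ in the identities. So if all relations of $S$ are rectangular, we are in case (b).

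Otherwise some fibre pair has $B\ne U$. Suppose, for a contradiction, that all pairs are absorbing. A witness for a pair with $B\ne U$ cannot be a projection, so it is a conjunction of at least two arguments. It follows that $\wedge$ is a polymorphism, and that $b\wedge u\in B$ for every fibre pair, every $b\in B$ and every $u\in U$. Thus, in every split of every $R\in S$,
$$(r,u),\ (r,b),\ (v,b)\in R\quad\Longrightarrow\quad(v,b\wedge u)\in R.\tag{2}$$

We show that $x\wedge(y\vee z)$ preserves $R$. Let $x,y,z\in R$. Replacing $y,z$ by $x\wedge y,\ x\wedge z$, we may assume $y,z\le x$, and we must show that $y\vee z\in R$.

Coordinates where $x,y,z$ agree stay constant in what follows and may be put on either side of a split. The other coordinates form three groups, on which $(y,z)$ equals $(1,0)$, $(0,1)$ and $(0,0)$ respectively. Writing one bit for each group, $R$ contains
$$y\wedge z=000,\qquad y=100,\qquad z=010,\qquad x=111.$$
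Apply (2) with the first group on the second side of the split, taking $r=00$, $v=11$, $u=0$, $b=1$. This gives $011\in R$. Apply it again with the first group on the first side, taking $r=0$, $v=1$, $u=10$, $b=11$. This gives $110=y\vee z\in R$.

So $x\wedge(y\vee z)$ is a polymorphism, although it is not a conjunction. This contradiction places $S$ in case (d). □

In particular, the two bases of Example 1 fall under (b) and (d), although they have the same polymorphisms. Case (c) does occur on larger domains.

*Example 22.* Let $A$ be the disjoint union of $Y=\{0,1\}^2$, $Z=\{0,1\}$ and $V=\{0',1'\}$. Besides equality, let $S$ contain the graphs of the three maps $Y\to Z$ that send $(a,b)$ to $a$, to $b$ and to $a\wedge b$, and the relation
$$I=\{(0,0'),(0,1'),(1,1')\}.$$
Graphs of maps are rectangular. So the only fibre pairs with $B\ne U$ come from $I$, and they are $(\{0\},Z)$ and $(\{1'\},V)$.

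Let $t$ act as $\wedge$ on $Y$ and on $Z$, and as $\vee$ on $V$. On arguments from different parts, let it return the one whose part comes first in the order $Y,Z,V$. This is a semilattice polymorphism, and it witnesses absorption for both pairs.

The relation $z=z_1\wedge\dots\wedge z_d$ on $Z$ is existentially definable. Together with the cube that has $z_i=0$ exactly when $i\in X$, it is a $d$-switch for $(\{0\},Z)$. By Theorem 16, $S$ falls under (c).

If $I$ is removed, all relations are rectangular, and the relations $z_1\wedge\dots\wedge z_d=0$ still give punctured cubes. That basis falls under (b).

### 3.6. Membership queries can help over a finite basis

With unrestricted quantification, membership queries make no further finite basis learnable, under cryptographic assumptions (Dalmau, 1999; Chen & Valeriote, 2019). Lemma 10 shows that the situation with few quantifiers is different.

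**Corollary 23.** *If $S$ has a semilattice polymorphism and does not fall under (d), then $\exists\forall(S)$ is fp-learnable with equivalence and membership queries.*

**Proof:** Regard the polymorphism as the meet of an order on $A$, and encode $a\in A$ by the bits $[b\le a]$, $b\in A$. This encoding is injective and turns the meet into bitwise conjunction.

By Lemmas 9 and 10, the target is a conjunction of at most $g(k)n^c$ invariant relations $F_E$, with $c$ depending only on $S$. Each involves a number of variables bounded in terms of $k$. The encoding of each $F_E$ is closed under conjunction, and so has a Horn definition of size bounded in terms of $k$. The set of valid codes for one variable also has a Horn definition.

Thus the encoded target is a Horn formula with at most $g'(k)\,\mathrm{poly}(n)$ clauses. Horn formulas are learnable with equivalence and membership queries in time polynomial in the numbers of variables and clauses (Angluin, Frazier, & Pitt, 1992). Run that algorithm. Answer membership queries on invalid codes with 0 and decode the others. Compose its hypotheses with the encoding, and encode the counterexamples. □

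Unless juntas are fp-learnable, membership queries are therefore essential for both bases of Example 22.

We leave three questions open:

1. What is the full classification when membership queries are allowed?
2. Are the conditions of Theorem 6 decidable on arbitrary finite domains?
3. Can a simulation more liberal than Definition 2 turn a junta learner into a learner for switched terms?
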